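# Repeated Reactive Marketing and the Persistence of Inauthenticity under Confirmation Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A business that returns to the same social cause builds a record, and each of its posts can be fact-checked. Desai and Liu (2025) show that, for a single event, a sufficiently skeptical consumer with confirmation bias cannot be persuaded at all. We determine how much of this protection survives repetition. We repeat their game $T$ times with a fixed sender type, commitment, no discounting, and an independent investigation of every post. The receiver applies the Desai–Liu updating rule, with bias $k\in(0,1)$, to silence as well as to posts.

The answer depends on $I$, the average log-odds that one investigation takes away from a sender whose fit with the cause is poor. If $I<1-k$, such a sender wins support $r^*T+O(\sqrt T)$ times in expectation, for an explicit rate $r^*>0$ that does not depend on the prior. If $I=1-k$, the number is of order $T^{2/3}$. If $I>1-k$, it is bounded. The upper bounds hold for every strategy, and every profit-maximizing strategy meets the lower bounds.

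The threshold is the same for every finite vocabulary of posts. With a Bayesian receiver, any informative investigator keeps the number bounded. An arbitrarily small bias therefore raises the evidence required per post from zero to nearly one nat.

## 1 Introduction

Earth Day comes every year, and news about the environment comes every week. A company therefore has many occasions to declare its support for one cause. Consumers remember which occasions it used, which it passed over, and what fact-checkers said. One might expect this accumulating record to expose a company whose commitment is not real.

Desai and Liu (2025) model one such occasion. A sender commits to a messaging strategy, an investigator checks any message that is sent, and a receiver decides whether to support it. They find that confirmation bias cuts both ways. In particular, it creates a zone of *automatic rejection*: below a cutoff prior, no strategy wins support (their Proposition 4). They leave the evolution of beliefs over time as an open question.

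We ask how far their protective conclusions can be extended when beliefs carry over from one event to the next. We construct strategies that sustain inauthenticity, and we prove matching bounds over all history-dependent strategies. Together these give the exact strength that an investigator needs.

### 1.1 Overview of Model and Results

We keep the payoffs, the investigator and the updating rule of Desai and Liu. The sender's type is drawn once, and each period's posterior becomes the next period's prior. The sender may use any finite number $n$ of distinct posts, with $n=1$ as in the original model.

Under this rule, a receiver nearly ignores an observation that is unlikely under both types. Suppose that a sender with a good fit stays silent, while a sender with a poor fit posts with a small probability $r$. Each silent period raises the receiver's log-odds by about $(1-k)r$. A post should undo all these gains, but it is rare and barely registers. There are about $1/r$ silent periods per post, so the sender gains about $1-k$ for each post. The investigator then takes away $I$.

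We show that no strategy gains more than $1-k$ per post, whatever the vocabulary. We also find the best sustainable gain at every posting frequency, which gives the exact long-run frequency of supported inauthentic posts when $I<1-k$. When $I\ge 1-k$, their expected number is of order
$$\min\{T^{2/3},\,(I-1+k)^{-2}\},$$
up to an additive constant.

The threshold is demanding. For small bias, an investigator with symmetric errors must be right about 82.4% of the time. An investigator who validates at most 63% of authentic posts fails at every $k\in(0,1)$, however rarely they validate inauthentic ones. On the other hand, when bias is small and the vocabulary is fixed, investigating a small fraction of *silent* periods restores protection.

### 1.2 Relationship with the Literature

The stage game comes from Desai and Liu (2025), who build on Kamenica and Gentzkow (2011). Ederer and Min (2022) study one-shot persuasion with lie detection.

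The closest dynamic work concerns the systematic distortions of de Clippel and Zhang (2022), in which the biased posterior is a function of the prior and the Bayesian posterior. Azrieli and Das (2025) show that sequential persuasion of such receivers is profitable in several standard environments. We use their observation that persuasion can continue after the state has been revealed, because the receiver's belief stays interior. Kobayashi (2025) shows, under regularity conditions, that timing is irrelevant exactly for divisible rules.

The Desai–Liu rule lies outside that class, because it responds to the levels of likelihoods and not only to their ratio. In addition, the receiver in those papers acts once and has no investigator. Other biases are known to be exploitable, including correlation neglect (Levy, Moreno de Barreda and Razin, 2022) and base-rate neglect (Benjamin, Bodoh-Creed and Rabin, 2019). Our contribution is the exact amount of outside evidence that offsets manipulation, together with the sender's value on both sides of that amount.

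Rabin and Schrag (1999) show that confirmation bias can produce wrong long-run beliefs from exogenous signals. Determining long-run beliefs from the drift of log-odds is standard in misspecified learning (Berk, 1966; Bohren and Hauser, 2021). Here the sender chooses that drift. It can be positive because the receiver in effect uses an improper scoring rule (see Shuford, Albert and Massengill, 1966).

Our Bayesian benchmark is in the spirit of Cripps, Mailath and Samuelson (2004). Accounting for payoffs through an information budget follows Gossner (2011) and Le Treust and Tomala (2019). Arcaklioglu and Eksin (2026) bound long-run payoffs in a different model, in which a sender manages a reputation under censored feedback.

Section 2 sets out the model, and Section 3 gives the main results. Section 4 examines vocabulary and silence, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model

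### 2.1 Sender and Reactive Messages

The sender's fit $\theta\in\{0,1\}$ is drawn once. It is good ($\theta=1$) with probability $\rho_0\in(0,1)$. In each period $t=1,\dots,T$, the sender emits a message $m\in\{0,1,\dots,n\}$. Message $0$ is *silence*, and the others are *posts*. A post is *inauthentic* if $\theta=0$.

A *plan* is a pair $(g,b)$ of distributions over messages, for the good and the bad type respectively. Its *posting rate* is $r=1-b_0$. For $n=1$, the probabilities $(g_1,b_1)$ are the $(r_G,r_B)$ of Desai and Liu.

Before learning $\theta$, the sender publicly commits to a *strategy*, which assigns a plan to every history of messages and signals. Profit is the number $N_T$ of supported posts.

### 2.2 Investigator

Each post is followed by a signal $s\in\{0,1\}$, with
$$\Pr(s=1\mid\theta=1)=p,\qquad \Pr(s=1\mid\theta=0)=q,\qquad 0<q<\tfrac12<p<1.$$
Given $\theta$, each signal is independent of everything before it. Silence is not investigated.

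### 2.3 Receiver

The receiver has a self-signaling incentive $v\in[0,1)$. They support a post exactly when their belief in a good fit, after seeing the signal, is at least $(1-v)/2$. They learn only from messages and signals.

Let $w(x)=k+(1-k)x$. After an observation with probability $x_1$ under a good fit and $x_0$ under a bad fit, the receiver multiplies their odds by $w(x_1)/w(x_0)$. This is the rule in equations (6) and (7) of Desai and Liu. It is applied first to the message, including silence, and then to the signal if there is one.

Unless stated otherwise, $k\in(0,1)$. Logarithms are natural, and we write
$$L=\log(1/k),\qquad \kappa=k/(1-k).$$

### 2.4 Belief Dynamics

Let $X_t$ be the receiver's log-odds after period $t$, plus $\log\frac{1+v}{1-v}$. A post in period $t$ is supported exactly when $X_t\ge0$. The increment is
$$X_t-X_{t-1}=\log\frac{w(g_m)}{w(b_m)}+\mathbf 1\{m\neq0\}\,\ell_s,\qquad \ell_1=\log\frac{w(p)}{w(q)},\quad \ell_0=\log\frac{w(1-p)}{w(1-q)}.\tag{1}$$
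Each of the two terms is at most $L$ in absolute value. In this notation, the one-shot zone of automatic rejection is $X_0<-L-\ell_1$.

Write $\mathbb E_0$ for expectation given $\theta=0$. Our object of study is
$$V_T=\sup\,\mathbb E_0[N_T],$$
where the supremum is over all strategies.

## 3 Analysis

### 3.1 Receiver's Beliefs

Define the *strength* of the investigator and the *gain* of a plan by
$$I=-q\ell_1-(1-q)\ell_0,\qquad D(g,b)=\sum_m b_m\log\frac{w(g_m)}{w(b_m)}.$$
By (1), the expected increment of $X$ under a bad fit is $D(g,b)-Ir$. We call this the *drift* of the plan.

**Lemma 1.** *Let $k\in[0,1)$ and $\zeta=qe^{\ell_1/2}+(1-q)e^{\ell_0/2}$. Then $I>0$, $\zeta<1$, and*
$$V_T\le e^{X_0/2}\,\bigl(1+(n+1)\kappa\bigr)^{T/2}\,\frac{\zeta}{1-\zeta}.$$
*In particular, $V_T$ is bounded in $T$ when the receiver is Bayesian ($k=0$).*

For small $k$, the bound stays of the same order as long as $nkT$ is bounded. Exploiting a small bias therefore takes a long horizon or a large vocabulary.

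### 3.2 Sender's Strategy

Two kinds of plan turn out to be enough.

In a **quiet plan** with rate $r$, the good type is silent, and the bad type uses each post with probability $r/n$. Its gain is
$$A(r)=-(1-r)\log\bigl(1-(1-k)r\bigr)-r\log\Bigl(1+\frac{r}{n\kappa}\Bigr).$$
This function is strictly concave. Let $\beta$ be its maximizer, and put $\mu=A(\beta)$ and $\gamma=1-\beta/n$.

In a **vocal plan** with rate $r$, the good type always sends post $1$. The bad type posts with total probability $r$, divided among the posts so as to maximize the gain. Call this gain $B(r)$. For $n=1$, we have $B(r)=A(1-r)$.

**Lemma 2.** *We have $0<\beta<\gamma<1$ and $0<\mu\le(n+1)\kappa$. The function*
$$G(r)=\begin{cases}A(r),&0\le r\le\beta,\\ \mu,&\beta\le r\le\gamma,\\ B(r),&\gamma\le r\le1\end{cases}$$
*is continuous and concave, with $G(0)=0$ and $G'(0)=1-k$. Every plan with posting rate $r$ satisfies*
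$$D(g,b)\le G(r)\le(1-k)\bigl(r-r^2/2\bigr).\tag{2}$$

The sender can thus earn $G(r)$ per period on average, while the investigator removes $Ir$. The highest rate at which the sender breaks even is
$$r^*=\max\{r\in[0,1]:G(r)\ge Ir\}.$$
By Lemma 2, $r^*>0$ exactly when $I<1-k$.

**Proposition 1. (Persistent Inauthenticity)** *Suppose $I<1-k$. For fixed parameters and any $\rho_0\in(0,1)$,*
$$V_T=r^*T+O(\sqrt T).$$
*The rate $r^*$ does not depend on $\rho_0$ or $v$. It is given as follows.*

1. ***Quiet regime*** *($\mu/\beta\le I<1-k$): $r^*$ is the positive root of $A(r)=Ir$.*
2. ***Alternating regime*** *($\mu/\gamma<I<\mu/\beta$): $r^*=\mu/I$.*
3. ***Vocal regime*** *($I\le\mu/\gamma$): $r^*$ is the largest $r\in[\gamma,1]$ with $B(r)\ge Ir$.*

The strategy that attains this rate is simple. When the receiver's belief is low, the sender rebuilds it with a quiet plan. Otherwise, the sender posts at average rate $r^*$, using a quiet plan, a vocal plan, or an alternation of the two. A prior deep in the zone of automatic rejection only delays success.

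The table takes $k=1/2$ and $n=1$, for which $\beta\approx0.196$ and $\mu\approx0.0478$. It uses the four investigators in the numerical illustrations of Desai and Liu.

| $(p,q)$ | $I$ | Regime | $r^*$ |
|---|---|---|---|
| $(0.65,0.35)$ | 0.060 | alternating | 0.79 |
| $(0.6,0.3)$ | 0.074 | alternating | 0.65 |
| $(0.9,0.3)$ | 0.191 | alternating | 0.25 |
| $(0.9,0.1)$ | 0.437 | quiet | 0.046 |

By the convexity of $x\mapsto-\log(1-x)$,
$$I<-\ell_0<-\log\bigl(1-(1-k)p\bigr)\le-(1-k)\log(1-p).$$
Proposition 1 therefore applies for every $k\in(0,1)$ and every $q$ whenever $p\le1-1/e$.

Stronger investigators exist at every level of bias, since $I\to L>1-k$ as $(p,q)\to(1,0)$. The next result covers them.

**Proposition 2. (Containment)** *Suppose $\delta=I-(1-k)\ge0$. Let $S=\min\{T^{2/3},\delta^{-2}\}$, with $S=T^{2/3}$ if $\delta=0$. There are constants $c,C>0$, depending only on $k$, $v$ and $\rho_0$, such that for all $n$ and $T$,*
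$$cS-C\le V_T\le CS.$$
*In particular, $V_T=\Theta(T^{2/3})$ if $I=1-k$, and $V_T$ is bounded if $I>1-k$.*

The exponent has a short explanation. Spreading $S$ posts over $T$ periods costs log-odds of order $\delta S+S^2/T$. Chance fluctuations are of order $\sqrt S$. The sender can rely on luck as long as the cost is no larger than the fluctuations.

So far we have maximized the bad type's payoff alone. The same estimates describe equilibrium behavior.

**Proposition 3. (Sender's Profit)** *A profit-maximizing strategy exists. Under every such strategy, $\mathbb E_0[N_T]$ satisfies the estimates for $V_T$ in Propositions 1 and 2, possibly with different constants. Maximal expected profit per period converges to $\rho_0+(1-\rho_0)r^*$.*

With a Bayesian receiver, Lemma 1 limits long-run profit per period to at most $\rho_0$. Confirmation bias therefore never lowers the sender's long-run average profit, although it can do so in the one-shot game.

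## 4 Vocabulary and Silence

As $k\to0$, the strength $I$ converges to the relative entropy
$$I_0=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$
An investigator with $I_0<1$ thus protects a Bayesian receiver, yet fails for every sufficiently small positive bias. When $q=1-p$, the equation $I_0=1$ gives $p\approx0.824$. The size of the failure depends on the vocabulary.

**Proposition 4. (Impact of Vocabulary)**

*(i) If $\Delta=1-I/(1-k)>0$, then*
$$\frac{nk}{1+nk}\,\Delta\le r^*\le\min\Bigl\{2\Delta,\ \frac{(n+1)\kappa}{I}\Bigr\}.$$

*(ii) Fix $(p,q)$, and let $k\to0$ with $nk\to\infty$. Then $r^*$ converges to*
$$\begin{cases}1,& I_0\le 1/e,\\ 1/(eI_0),&1/e\le I_0\le 1/(e-1),\\ \text{the positive root of }-(1-r)\log(1-r)=I_0r,&1/(e-1)\le I_0<1,\\ 0,&I_0\ge1.\end{cases}$$

With one post and $I_0<1$, the long-run rate is of order $k$. With many differently worded posts, each can be made rare enough to be ignored. An almost Bayesian receiver then supports inauthentic posts at a rate bounded away from zero.

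Quiet plans exploit two features of the model. The bad type may post more often than the good type, and silence is never checked. The next result removes each feature in turn.

**Proposition 5. (The Role of Silence)**

*(i) Let $n=1$, and restrict the sender to plans with $r_G\ge r_B$. Then $V_T$ is bounded whenever $I>2\mu$, and hence whenever $I>4\kappa$.*

*(ii) Let $n$ and the plans be unrestricted. Suppose that each silent period is independently investigated with probability $\alpha\in[0,1]$. The receiver sees whether an investigation occurs and processes its signal as before. Put*
$$\Gamma=\max_{r\in[0,1]}\bigl[G(r)-I\bigl(r+\alpha(1-r)\bigr)\bigr].$$
*Then $V_T$ is bounded if $\Gamma<0$ and grows linearly if $\Gamma>0$. In particular, $V_T$ is bounded if $\alpha>(n+1)\kappa/I$.*

The ordering $r_G\ge r_B$ underlies Lemma 1 of Desai and Liu. Part (i) and Proposition 3 show that it does not extend to our setting. If $2\mu<I<1-k$ and $T$ is large, every optimal strategy violates it after some history.

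Three further observations clarify which assumptions matter.

- **Conclusive posts are not needed.** The drift is continuous in the plan. When $I<1-k$, some plan with full support under both types therefore has positive drift, and repeating it gives linear growth.
- **Ignoring silence does not protect the receiver.** Against such a receiver, let the good type always post and let the bad type send the same post with small probability $r$. An inauthentic post then moves $X$ by $-\log w(r)-I$ on average. This tends to $L-I>0$, so growth is linear for every investigator.
- **The construction does not need linear weights.** Let $w$ be any positive, continuously differentiable weight on $[0,1]$ with $w(1)=1$. A quiet plan gains $w'(1)r+o(r)$, so growth is linear whenever the corresponding $I$ is below $w'(1)$. We prove the converse only for the Desai–Liu weight.

## 5 Summary and Conclusions

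**External Investigation.** In the repeated model, an investigator keeps the expected number of supported inauthentic posts bounded if and only if $I>1-k$. When bias is small and the vocabulary is fixed, occasional checks on silent firms can substitute for accuracy.

**Confirmation Bias.** Automatic rejection is a short-run phenomenon. The prior and the self-signaling incentive determine the one-shot regimes, but neither affects the long-run rate $r^*$.

**Limitations and Future Research.** Our results concern a dynamic extension and do not contradict the one-shot propositions of Desai and Liu. They rely on commitment, a persistent type, undiscounted payoffs, and a receiver who never revises the updating rule. We have not determined the outcome without commitment, or the leading constant in the $T^{2/3}$ law.

## Appendix: Proofs

Probabilities are conditional on $\theta=0$ unless stated otherwise. We use the identity $w(x)/w(y)=(\kappa+x)/(\kappa+y)$. We also use the maximal inequality: a nonnegative supermartingale $Z$ satisfies $\Pr(\max_tZ_t\ge z)\le Z_0/z$.

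### Proof of Lemma 1

The function $x/w(x)$ is nondecreasing and $q<1-q$. Hence
$$\mathbb E_0e^{\ell_s}=1+(1-k)(p-q)\Bigl[\frac q{w(q)}-\frac{1-q}{w(1-q)}\Bigr]\le1.$$
Since $\ell_s$ is not constant, Jensen's inequality gives $I>0$ and $\zeta<1$.

Put $R=1+(n+1)\kappa$. Every plan satisfies
$$\sum_{m:\,b_m>0}b_m\frac{\kappa+g_m}{\kappa+b_m}\le\sum_m(\kappa+g_m)=R.\tag{3}$$
Let $P_t$ count the posts up to period $t$, and set $Z_t=e^{X_t/2}\zeta^{-P_t}R^{-t/2}$. After a post, the factor $e^{\ell_s/2}/\zeta$ has mean one. By (3) and Jensen's inequality, $Z$ is therefore a supermartingale.

If the $j$th post occurs by period $T$ and is supported, then $Z$ reaches $\zeta^{-j}R^{-T/2}$. This has probability at most $e^{X_0/2}R^{T/2}\zeta^j$. Summing over $j\ge1$ gives the bound. ∎

### Proof of Lemma 2

Let $h(x)=x\log(1+x/\kappa)$, which is strictly convex. Let $e_i$ be the point mass on message $i$. Then
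$$D(e_i,b)=Lb_i-\sum_mh(b_m),\qquad A(r)=L(1-r)-h(1-r)-nh(r/n).\tag{4}$$

*Step 1: The shape of $G$.* By (4), $A$ is strictly concave. Direct calculation gives $A(0)=0$, $A'(0)=1-k$ and $A'(n/(n+1))=-L$. Hence $\mu>0$ and
$$0<\beta<\frac n{n+1}<\gamma<1.$$
By (3) and Jensen's inequality, $\mu\le\log R\le(n+1)\kappa$.

The value $B(r)$ is the maximum of the concave function $D(e_1,\cdot)$ subject to $b_0=1-r$. So $B$ is concave and continuous. By (4) and the convexity of $h$, the maximum of $D(e_1,\cdot)$ over all $b$ is $\mu$. It is attained when $b_1=1-\beta$ and all other coordinates equal $\beta/n$. Thus $B\le\mu=B(\gamma)$.

It follows that $G$ is the minimum of the two continuous concave functions $A(\min\{r,\beta\})$ and $B(\max\{r,\gamma\})$. Hence $G$ is continuous and concave.

*Step 2: Plans with $g=e_i$.* Let $b_*=\max_mb_m$, so that $1-b_*\le r$. By (4) and Jensen's inequality on the other $n$ coordinates,
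$$D(e_i,b)\le Lb_*-\sum_mh(b_m)\le A(1-b_*)\le A(\min\{r,\beta\}).$$
The last expression equals $G(r)$ when $r\le\gamma$.

If $r>\gamma$, then $b_0<1/(n+1)$, so the most likely message is a post. After relabeling the posts, the second expression is at most $B(r)=G(r)$.

*Step 3: General plans.* Fix $b$, and let $g$ maximize $D(\cdot,b)$. Let $J$ be the support of $g$. The first-order conditions give a $\lambda>0$ with $b_m=\lambda(\kappa+g_m)$ for all $m\in J$. For $i\in J$, define
$$b^i_m=\begin{cases}\lambda\bigl(\kappa+\mathbf 1\{m=i\}\bigr),&m\in J,\\ b_m,&m\notin J.\end{cases}$$
Each $b^i$ is a probability distribution, and $\sum_{i\in J}g_ib^i=b$.

Let $f(x)=x\log\frac{x}{\lambda(\kappa+x)}$. This function is convex, since $f''(x)=\kappa^2/\bigl(x(\kappa+x)^2\bigr)$. Moreover,
$$D(g,b)=\sum_{m\in J}f(b_m)-\sum_{m\notin J}h(b_m),\qquad D(e_i,b^i)=\sum_{m\in J}f(b^i_m)-\sum_{m\notin J}h(b_m).$$
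Using the convexity of $f$, then Step 2, then the concavity of $G$, we get
$$D(g,b)\le\sum_{i\in J}g_iD(e_i,b^i)\le\sum_{i\in J}g_iG(1-b_0^i)\le G(r).$$

*Step 4: The quadratic bound.* Let $\chi_k(y)=-(1-y)\log(1-(1-k)y)$. For $y\in[0,1]$,
$$A(y)\le\chi_k(y)=(1-k)y-\sum_{j\ge2}\Bigl[\frac{(1-k)^{j-1}}{j-1}-\frac{(1-k)^j}{j}\Bigr]y^j\le(1-k)\Bigl(y-\frac{y^2}2\Bigr).$$
The last inequality holds because every bracket is positive and the first is at least $(1-k)/2$. The right side is increasing in $y$, and $G(r)\le A(\min\{r,\beta\})$. This proves (2). ∎

For later use, the inequalities $-\log(1-x)\ge x$ and $\log(1+x)\le x$ give
$$A(y)\ge(1-k)\Bigl[y-\Bigl(1+\frac1{nk}\Bigr)y^2\Bigr]\ge(1-k)y-\frac{y^2}{k}.\tag{5}$$

### A bound for all strategies

**Lemma 3.** *Let $\eta\ge0$, $\varepsilon\in(0,1]$ and $H\ge0$. Suppose that every plan used by a strategy satisfies*
$$(1+\varepsilon)r+\eta\bigl(D(g,b)-Ir\bigr)\le H.$$
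*Then*
$$\mathbb E_0[N_T]\le\eta|X_0|+TH+\frac{(1+3\eta L)^2}{\varepsilon}.$$

*Proof.* Put $K=1+3\eta L$, $\lambda=\varepsilon/K^2$ and
$$Y_t=\mathbf 1\{m_t\ne0\}+\eta(X_t-X_{t-1}).$$
Condition on the history before period $t$, and let $y$ be the value that $Y_t$ takes under silence. By (1), $|Y_t-y|\le K\mathbf 1\{m_t\neq0\}$. Since $\lambda K\le1$, and $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E_0e^{\lambda(Y_t-y)}\le1+\lambda\mathbb E_0[Y_t-y]+\lambda^2K^2r\le\exp\bigl(\lambda\mathbb E_0[Y_t-y]+\lambda\varepsilon r\bigr).$$
The conditional mean of $Y_t$ is $r+\eta(D-Ir)$. So the conditional mean of $e^{\lambda Y_t}$ is at most $e^{\lambda H}$.

Let $W=\max_{0\le t\le T}\bigl(\sum_{u\le t}Y_u-tH\bigr)$, which is nonnegative. The maximal inequality gives $\Pr(W\ge z)\le e^{-\lambda z}$. Hence $\mathbb E_0W\le1/\lambda$.

If $N_T>0$, let $\tau$ be the last period with a supported post. Then $X_\tau\ge0$, and so
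$$N_T\le P_\tau+\eta X_\tau=\eta X_0+\sum_{u\le\tau}Y_u\le\eta|X_0|+TH+W.$$
The same bound holds trivially if $N_T=0$. Taking expectations completes the proof. ∎

### Proof of Proposition 1

The three formulas for $r^*$ hold because $G(r)/r$ is strictly decreasing on $(0,1]$.

*Upper bound.* Since $I<A'(0)$, we can fix $y\in(0,\beta)$ with $a:=A(y)-Iy>0$. The concave program defining $r^*$ therefore satisfies Slater's condition. So there is an $\eta\ge0$ with
$$r+\eta\bigl(G(r)-Ir\bigr)\le r^*\quad\text{for all }r\in[0,1].$$
By (2), Lemma 3 applies with $\varepsilon=T^{-1/2}$ and $H=r^*+\varepsilon$. This gives $V_T\le r^*T+O(\sqrt T)$.

*Lower bound.* Call period $t$ a *rebuilding* period if $X_{t-1}<2L$, and an *active* period otherwise. In rebuilding periods, use the quiet plan with rate $y$, whose drift is $a$. In active periods, proceed as follows.

- If $r^*\le\beta$, use the quiet plan with rate $r^*$.
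- If $r^*\ge\gamma$, use the vocal plan with rate $r^*$.
- Otherwise, write $r^*=(1-\phi)\beta+\phi\gamma$. In the $j$th active period, use the vocal plan with rate $\gamma$ if $\lfloor j\phi\rfloor>\lfloor(j-1)\phi\rfloor$. If not, use the quiet plan with rate $\beta$.

In every case, the first $j$ active periods have total gain $jG(r^*)$, and their posting rates sum to a number in $[jr^*-1,jr^*]$. Their total drift is therefore nonnegative. By (1), every post in an active period is supported.

Let $M_t$ be $X_t-X_0$ minus the sum of the drifts up to period $t$. This is a martingale with $\mathbb E_0M_T^2\le4L^2T$. Doob's inequality gives $\mathbb E_0\max_t|M_t|\le4L\sqrt T$.

Let $U$ be the number of rebuilding periods. If $U>0$ and $\tau$ is the last of them, then
$$2L>X_{\tau-1}\ge X_0+a(U-1)+M_{\tau-1}.$$
Hence $\mathbb E_0U\le1+(2L+|X_0|+4L\sqrt T)/a$.

Whether a period is active is known before its message is drawn. Therefore
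$$\mathbb E_0[N_T]\ge r^*(T-\mathbb E_0U)-1=r^*T-O(\sqrt T).\qquad∎$$

### Proof of Proposition 2

*Upper bound.* Take $\varepsilon=1$. By (2), every plan satisfies
$$2r+\eta(D-Ir)\le(2-\eta\delta)r-\eta(1-k)r^2/2.$$

With $\eta=T^{1/3}$, we may take $H=2/(\eta(1-k))$. Lemma 3 gives
$$V_T\le\Bigl(|X_0|+\frac2{1-k}+(1+3L)^2\Bigr)T^{2/3}.$$

If $\delta>0$, we may instead take $\eta=2/\delta$ and $H=0$. Since $\delta\le I\le L$,
$$V_T\le\frac{2|X_0|}\delta+\Bigl(1+\frac{6L}\delta\Bigr)^2\le\frac{2L|X_0|+49L^2}{\delta^2}.$$
Together these give $V_T\le CS$.

*Lower bound.* It suffices to prove $V_T\ge cS$ when $S$ exceeds a constant depending only on $k$ and $X_0$. We may thus assume $S\ge4$ and $\sqrt S\ge2L+|X_0|$. Then $T\ge8$, and $y:=S/T\le T^{-1/3}\le1/2$.

Use the quiet plan with rate $y$ in every period. The increments of $X$ are then independent and identically distributed. By (5), their mean is at least $-\delta y-y^2/k$. Since $\delta\le S^{-1/2}$ and $T\ge S^{3/2}$, for every $j\le T$ we have
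$$2L-\mathbb E_0X_j\le2L+|X_0|+\delta S+\frac{S^2}{kT}\le\Bigl(2+\frac1k\Bigr)\sqrt S.$$

The increment is nonnegative under silence, and its mean given a post is at most $-I$. Its variance therefore satisfies
$$\sigma^2\ge y(1-y)I^2\ge y(1-k)^2/2.$$
Its third absolute central moment is at most $4L\sigma^2$. For $j\ge T/2$, we get $\sigma\sqrt j\ge(1-k)\sqrt S/2$.

The Berry–Esseen theorem states that the distribution function of a standardized sum of $j$ independent, identically distributed variables is within $m_3/(\sigma^3\sqrt j)$ of the standard normal distribution function $\Phi$. Here $m_3$ is the third absolute central moment. For $T/2\le j\le T-1$, it gives
$$\Pr(X_j\ge2L)\ge1-\Phi\Bigl(\frac{2(2+1/k)}{1-k}\Bigr)-\frac{8L}{(1-k)\sqrt S}.$$
Once $S$ is large, the right side is at least a constant $c_0>0$ that depends only on $k$.

On the event $X_j\ge2L$, a post occurs in period $j+1$ with probability $y$, and it is supported. There are at least $T/3$ such indices $j$. Hence $V_T\ge c_0yT/3=c_0S/3$. ∎

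### Proof of Proposition 3

There are finitely many histories, so the set of strategies is compact. The probability of each history, and the value of $X$ there, are continuous in the strategy. Support occurs on the closed set $X\ge0$. Expected profit and $\mathbb E_0[N_T]$ are therefore upper semicontinuous, and both attain their maxima.

Write $V_T(x)$ for the value when $X_0=x$. Consider the following strategy.

- In period 1, use the plan $(e_1,e_0)$.
- If a post occurs, keep this plan in all later periods.
- If silence occurs, so that $X_1=X_0-L$, continue with a strategy that attains $V_{T-1}(X_0-L)$.

Given $\theta=1$, the sender posts in every period. Each increment equals $L+\ell_s\ge0$, and it is at least $L$ with probability $p>1/2$. The expected number of unsupported posts is thus at most $C_1=2\lceil|X_0|/L\rceil$. Maximal profit is therefore at least
$$\rho_0(T-C_1)+(1-\rho_0)V_{T-1}(X_0-L).$$

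The good type never earns more than $T$. So every profit-maximizing strategy satisfies
$$V_{T-1}(X_0-L)-\frac{\rho_0C_1}{1-\rho_0}\le\mathbb E_0[N_T]\le V_T(X_0),$$
and maximal profit is at most $\rho_0T+(1-\rho_0)V_T(X_0)$. Propositions 1 and 2 hold for every initial value, and the claims follow. ∎

### Proof of Proposition 4

*(i)* By (5), $A(y)\ge Iy$ at $y=\Delta nk/(1+nk)$. Since $G\ge A$ by (2), this gives the lower bound. The upper bounds follow from $Ir^*\le G(r^*)$, combined with (2) and with $G\le\mu\le(n+1)\kappa$.

*(ii)* Let $\Psi_k(r)=\max_{0\le y\le r}\chi_k(y)$, and take $n\ge2$. We have $0\le\chi_k-A\le1/(n\kappa)$.

For $r\le\gamma$, $G(r)=\max_{y\le r}A(y)$. For $r>\gamma$, we have $B(1)\le G(r)\le\mu\le\Psi_k(r)$. By (4), $B(1)$ equals the value of $\mu$ for a vocabulary of $n-1$ posts. Therefore
$$0\le\Psi_k-G\le\frac1{(n-1)\kappa}\quad\text{on }[0,1].$$

As $k\downarrow0$, $\chi_k(y)$ increases to $-(1-y)\log(1-y)$, and the convergence is uniform by Dini's theorem. So $G$ converges uniformly to
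$$\Psi_0(r)=\begin{cases}-(1-r)\log(1-r),&r\le1-1/e,\\ 1/e,&r\ge1-1/e.\end{cases}$$
The ratio $\Psi_0(r)/r$ decreases continuously and strictly from $1$ to $1/e$. It equals $1/(e-1)$ at $r=1-1/e$.

The set $\{r:G(r)\ge Ir\}$ is the interval $[0,r^*]$. It eventually contains any fixed $r$ with $\Psi_0(r)>I_0r$, and it eventually excludes any fixed $r$ with $\Psi_0(r)<I_0r$. This gives the stated limit. ∎

### Proof of Proposition 5

*(i)* Suppose $r_G\ge r_B=r$. If $r\le1/2$, then $\log x\le x-1$ gives
$$D(g,b)\le(r_G-r)\Bigl[\frac r{\kappa+r}-\frac{1-r}{\kappa+1-r}\Bigr]\le0.$$
If $r>1/2$, then $D(g,b)\le\mu\le2\mu r$. In both cases, $D-Ir\le-(I-2\mu)r$.

Apply Lemma 3 with $\varepsilon=1$, $\eta=2/(I-2\mu)$ and $H=0$. The condition $I>4\kappa$ suffices because $\mu\le2\kappa$ when $n=1$.

*(ii)* Whether a silent period is investigated does not depend on $\theta$, so this event does not itself move the odds. The drift of a plan is now $D-I(r+\alpha(1-r))$, which is at most $\Gamma$. Increments remain bounded by $2L$ in absolute value.

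If $\Gamma<0$, the Azuma–Hoeffding inequality gives, for $t>|X_0|/|\Gamma|$,
$$\Pr(X_t\ge0)\le\exp\Bigl(-\frac{(|\Gamma|t-|X_0|)^2}{32L^2t}\Bigr).$$
This bound is summable in $t$ and does not depend on the strategy. So $V_T$ is bounded.

If $\Gamma>0$, then by continuity the expression defining $\Gamma$ is positive at some $r>0$. The expression is affine on $[\beta,\gamma]$, so we may take $r\notin(\beta,\gamma)$. A single quiet or vocal plan then has a positive posting rate and positive drift. Repeating it gives $X_t\to\infty$ almost surely, and hence $\mathbb E_0[N_T]/T\to r$.

Finally, $r+\alpha(1-r)\ge\alpha$ implies $\Gamma\le\mu-\alpha I\le(n+1)\kappa-\alpha I$. This proves the last claim. ∎
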